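# Θ(m log m) Processors Are Necessary and Sufficient for Online Scheduling of Parallel Real-Time Jobs Specified by Work and Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated and semi-federated scheduling guarantee the deadline of a parallel task from two numbers, its total work and its span. However, they add up the capacity requirements of individual tasks, and may use arbitrarily more processors than the system needs. In this paper we determine, up to a constant factor, how much waste is unavoidable online. We consider preemptive DAG jobs in discrete time, with arbitrary releases and deadlines. Suppose that $m$ processors suffice for a scheduler that knows all releases, deadlines, work bounds and span bounds in advance, but sees a vertex only when it becomes eligible. We give a deterministic online algorithm that meets all deadlines on $O(m\log m)$ processors of the same speed. We also prove that every deterministic online algorithm needs $\Omega(m\log m)$ processors in the worst case. Parallel jobs are therefore strictly harder than sequential jobs, for which $O(m\log\log m)$ processors are known to suffice.

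## I. Introduction

A real-time application whose workload exceeds its deadline must run on several cores at once. Such an application is commonly described by a Directed Acyclic Graph (DAG). The graph may change with the input, so a designer often knows only a bound $C$ on its total *work* and a bound $L$ on its critical path length, or *span*.

These two numbers are enough to guarantee a relative deadline $D$. Federated scheduling [2] reserves $\lceil\gamma\rceil$ processors for a task with $C>D$, where $\gamma=(C-L)/(D-L)$. Jiang, Guan, Long and Yi [1] call $\gamma$ the minimal capacity requirement of the task. Their semi-federated scheduling reduces the rounding loss by running the fractional part of $\gamma$ in sequential containers on shared processors.

However, adding up the requirements can lose far more than rounding them. Some implicit-deadline task sets fit on $m$ processors, while semi-federated scheduling assigns them $m^2/16$. With constrained deadlines, no function of $m$ bounds its usage (Section II-B). Global EDF has no such bound either [7]. The known speedup guarantees do not help a designer who can add cores but cannot make them faster.

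In this work, we ask how many processors are needed to schedule such jobs online. The benchmark $m^*$ is the least number of processors on which all deadlines can be guaranteed by a scheduler that knows the parameters of all future jobs, but not their graphs. The model is defined in Section II-A. In asymptotic bounds, $\log m$ stands for $\log_2(2m)$.

**Theorem 1.** *There is a deterministic online scheduler that meets all deadlines on $O(m\log m)$ unit-speed processors for every job set with $m^*\le m$.*

**Theorem 2.** *Every deterministic online scheduler that meets all deadlines for all job sets with $m^*\le m$ needs $\Omega(m\log m)$ processors, even if it is given $m$.*

The bound in Theorem 1 does not depend on the number of jobs, on their sizes, or on how close a span is to its deadline. To our knowledge, no bound depending only on $m$ was known for DAG jobs with general deadlines. The theorem covers periodic and sporadic tasks with implicit, constrained or arbitrary deadlines, where overlapping jobs of a task are independent.

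The main difficulty is that a DAG can expose its parallel work anywhere in its window. A sequential job that has been delayed for too long must run in every remaining slot. A DAG job may instead stop asking for processors as soon as it gets them, and ask again later. The load arguments for sequential jobs [8]–[10] do not cover this behavior.

We proceed as follows.

First, we bound the parallel work that a feasible job set can direct into an arbitrary set of time slots (Section III).

Second, we execute DAG jobs through sequential containers, as in [1], and let the containers compete for shared processors. The competition uses the waiting budgets of Chen, Megow and Schewior [8] with a different priority order. A new analysis turns any overload into a set of slots that violates the first bound (Sections IV and V).

Finally, we construct job sets in which the best way to share processors depends on when nested streams of jobs will stop. An online scheduler cannot predict this, and loses a logarithmic factor (Section VI).

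## II. Preliminary

### A. Task Model

Time is divided into unit *slots*. A job $j$ has an integer release time $r_j$, deadline $d_j$, work bound $C_j$ and span bound $L_j$. Its *window* $I_j=\{r_j,\dots,d_j-1\}$ has $D_j$ slots, and $1\le L_j\le\min(C_j,D_j)$.

A *realization* of $j$ is any DAG with at most $C_j$ unit-time vertices and at most $L_j$ vertices on each path. A vertex with a larger integer execution time is represented by a chain. A vertex of a released job is *eligible* if it has not been executed and all its predecessors have. Each processor executes at most one eligible vertex per slot. Preemption and migration are free.

Schedulers are deterministic and see a vertex only when it becomes eligible. A scheduler *meets all deadlines* for a finite job set if, for every choice of realizations, each job finishes within its window. We let $m^*$ be the least number of processors on which this is possible when all job parameters are given in advance. An *online* scheduler learns the parameters of $j$ at time $r_j$.

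Removing a job does not increase $m^*$, since the missing job can be simulated. An infinite job sequence is treated through its finite prefixes. If $C_j=L_j$ for all $j$, then $m^*$ is the usual offline optimum for sequential jobs.

No guarantee is possible against a benchmark that also knows the graphs. A chain of $D$ vertices together with $D$ isolated vertices fits on two processors in $D$ slots. A scheduler that cannot recognize the head of the chain needs $D+1$ processors in the first slot.

We define the *slack* and the *excess work* of a job by
$$\sigma_j=D_j-L_j+1,\qquad W_j=C_j-L_j .$$
A slot is *complete* for an unfinished job if all its eligible vertices are executed in that slot. A complete slot shortens the longest remaining path [3], which gives the following property.

**Property 1.** *A job finishes after at most $L_j$ complete slots. A job that misses its deadline therefore has at least $\sigma_j$ incomplete slots in its window.*

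### B. Federated and Semi-Federated Scheduling

Both approaches give at least $\lfloor\gamma\rfloor$ dedicated processors to each task with $C>D$. The next lemma describes another way to serve excess work. We will use it again in Section VI.

**Lemma 1.** *Suppose that each job in a group has its own processor throughout its window, and that the group shares $Q$ further processors. Fix a priority order. All deadlines can be met if every job $j$ satisfies*
$$W_j+\sum_i W_i<Q\sigma_j ,$$
*where $i$ ranges over the higher-priority jobs of the group whose windows meet $I_j$.*

*Proof.* In each slot of its window, an unfinished job executes one vertex on its own processor. Then, in priority order, the jobs execute as many further vertices as possible on the shared processors, subject to a total limit of $W_j$ such vertices for job $j$.

Suppose that $j$ misses its deadline. It executed $D_j\ge L_j$ vertices on its own processor, so it never reached its limit. In each of its at least $\sigma_j$ incomplete slots, all $Q$ shared processors were therefore used by $j$ or by jobs of higher priority. This contradicts the assumed inequality. ∎

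Consider $n\ge2$ sporadic tasks with period and deadline $D=2^{n+1}$, where task $i$ has $L_i=D-2^i$ and $W_i=n2^i$. Each task has $\gamma=n$, so semi-federated scheduling uses $n^2$ processors. A window meets at most two jobs of any other task. With priority to smaller $i$, Lemma 1 applies with $Q=3n$, so $4n$ processors suffice.

For constrained deadlines, take $D_i=2^i$, $C_i=2^{i+1}$ and $L_i=1$, with common period $2^n$, in the manner of Chen [4]. These tasks receive at least $2n$ dedicated processors. Their vertices are independent unit jobs with demand at most $8t$ in any interval of length $t$, so EDF schedules them on 8 processors.

## III. Demand in an Arbitrary Set of Slots

In this section we derive a necessary condition for $m^*\le m$, which we assume until the end of Section V. We first show how to enlarge a set of slots in all windows at once. Similar enlargements are used for sequential jobs in [8]–[10].

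**Lemma 2.** *For every finite set $S$ of slots and every integer $k\ge1$, there is a set $S^{(k)}$ with $|S^{(k)}|\le2k|S|$ such that every interval $I$ satisfies*
$$|S^{(k)}\cap I|\ge\min(|I|,\;k|S\cap I|).$$

*Proof.* Sweep the slots from left to right. Pick up $k$ tokens on entering a slot of $S$, and drop one token in every slot in which some token is held. Let $S^+$ be the set of the $k|S|$ slots that receive a token. Define $S^-$ by the opposite sweep, and let $S^{(k)}=S^+\cup S^-$.

Suppose that some $z\in I$ lies outside $S^{(k)}$. Then $z\notin S$, and neither sweep holds a token at $z$. The tokens that the first sweep picks up in $I$ before $z$ are thus dropped in $I$ before $z$. The same holds for the second sweep after $z$. Together they occupy $k|S\cap I|$ slots. ∎

Next we describe the realizations that create demand. Suppose that some slots of $I_j$ are *marked*. Let $w\ge0$ be an integer whose product with the number of marked slots is at most $W_j$.

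The *layered realization* has $L_j$ layers, and each vertex of a layer precedes all vertices of the next. A layer has $1+w$ vertices if it becomes eligible at the start of a marked slot, and one vertex otherwise. This graph respects the bounds of $j$. It is built during the execution, but a deterministic scheduler behaves identically if the final graph is fixed in advance.

We call a slot *clean* for $j$ if a layer becomes eligible at its start and finishes in it. In a clean marked slot, $j$ executes $1+w$ vertices.

**Lemma 3.** *If $4\sigma_j$ slots are marked and the layered realization meets its deadline, then at least half of the marked slots are clean.*

*Proof.* Let layer $i$ take $\ell_i$ slots from becoming eligible to finishing. Let $u$ slots of the window remain after the last layer. Then
$$u+\sum_i(\ell_i-1)=\sigma_j-1 .$$
The number of slots that are not clean is $u+\sum_{\ell_i\ge2}\ell_i\le2(\sigma_j-1)$. ∎

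**Definition 1.** A job is *tight* if $D_j\ge4\sigma_j$, and *loose* otherwise. For a tight job, let $V_j=\max(W_j,\sigma_j)$.

**Lemma 4.** *For every finite set $S$ of slots,*
$$\sum_{j\text{ tight}:\ |S\cap I_j|\ge\sigma_j}V_j\le16m|S|. \tag{1}$$
*In particular, for every slot $t$ and integer $x\ge1$,*
$$\sum_{j\text{ tight}:\ t\in I_j,\ \sigma_j\le x}V_j\le32mx. \tag{2}$$

*Proof.* Each job in (1) has at least $4\sigma_j$ slots of $S^{(4)}$ in its window. Mark exactly $4\sigma_j$ of them, and use the layered realization with $w=\lfloor W_j/(4\sigma_j)\rfloor$.

Run a scheduler that meets all deadlines on $m$ processors. By Lemma 3, it executes at least $2\sigma_j(1+w)\ge V_j/2$ vertices of $j$ in $S^{(4)}$. Since $|S^{(4)}|\le8|S|$, we get (1). For (2), take $S=\{t-x+1,\dots,t+x-1\}$. ∎

## IV. Runtime Dispatcher of Each Job

Loose jobs run on processors of their own, and a standard argument handles them.

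**Lemma 5.** *Global EDF meets the deadlines of all loose jobs on $57m$ processors.*

The proof is in Appendix-A.

In each slot of its window, a tight job has one *main container* and
$$g_j=\lceil2W_j/\sigma_j\rceil\le3V_j/\sigma_j \tag{3}$$
*side containers*. Each container can execute one vertex. The system decides whether the main container is *available*, and it *grants* or *refuses* each request of a side container. Algorithm 1 makes the requests.

> **Algorithm 1:** The dispatcher of an unfinished tight job $j$ in one slot.
>
> 1. Let $p$ be the number of eligible vertices. Let $e$ be the number of vertices executed so far by the side containers of $j$.
> 2. Side containers $1,\dots,q$ each make a request, where $q=\min(p-1,\ g_j,\ W_j-e)$.
> 3. Each granted side container, and the main container if available, executes a different eligible vertex.

Note that job $j$ receives at most $W_j$ grants in total.

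**Lemma 6.** *A tight job meets its deadline if its main container is unavailable in at most $\sigma_j/4$ slots of its window and at most $\sigma_j/4$ of its requests are refused.*

*Proof.* Suppose that it misses its deadline. Since $q\le p-1$, the main container executes a vertex whenever it is available. It thus executes at least $D_j-\lfloor\sigma_j/4\rfloor\ge L_j$ vertices. Hence the side containers execute fewer than $W_j$.

By Property 1, there are at least $\sigma_j/2$ incomplete slots with an available main container and no refusal. In such a slot $q\ne p-1$, because the slot is incomplete. Also $q\ne W_j-e$, because the total $W_j$ is never reached. So $q=g_j$, and the side containers execute at least $g_j\sigma_j/2\ge W_j$ vertices. This is a contradiction. ∎

The main containers can be provided by an algorithm for sequential jobs.

**Lemma 7.** *There is an online algorithm that uses $O(m\log m)$ processors and makes the main container of each tight job $j$ available in all but at most $\sigma_j/4$ slots of $I_j$.*

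Appendix-B derives this from [8].

## V. Scheduling the Side Containers

In this section, all jobs are tight and have $W_j>0$. We must limit the refusals of each job to $\sigma_j/4$, while granting only $O(m\log m)$ requests per slot.

### A. The Algorithm

Let $\mu$ be the least positive integer for which
$$K=600m\mu\quad\text{and}\quad M=2^\mu\quad\text{satisfy}\quad M\ge4K^4 .$$
Then $\mu=O(\log m)$ and $K=O(m\log m)$.

A job has *class* $c$ if $M^c\le\sigma_j<M^{c+1}$. By (2) and (3), the jobs with $t\in I_j$ and $y\le\sigma_j<2y$ have $\sum g_j\le192m$. A class consists of $\mu$ such ranges. Therefore, for every slot $t$ and class $c$,
$$\sum_{j\text{ of class }c:\ t\in I_j}g_j\le192m\mu<K. \tag{4}$$

We use three pools of $K$ processors. The first serves class 0 and grants every request, which is possible by (4). The second serves the odd classes, and the third serves the even classes $c\ge2$. These two pools follow the same rules, so from now on we consider one of them.

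For a job of class $c\ge1$, let $s_j=M^{c-1}$. This is a power of two, and
$$\sigma_j/M^2<s_j\le\sigma_j/M. \tag{5}$$

A job is *older* than another if it is released earlier, with ties broken in a fixed way. When $j$ is released, we cut its window into *pieces* at the deadlines of the older jobs of its class. An older job that causes a cut has $r_j$ in its window. By (4), there are fewer than $K$ pieces.

The job uses $g_j$ new side containers in each piece, and thus fewer than $K^2$ in total. For such a container $\varphi$, we write $P_\varphi$ for its piece and $s_\varphi$ for $s_j$.

We order the containers of the pool as follows. Lower classes come first. Within a class, younger jobs come first. Within a job, any fixed order is used. We write $\psi\prec\varphi$, and say that $\psi$ *precedes* $\varphi$, if $\psi$ comes first.

Each container has counters $n_\varphi(0),n_\varphi(1),\dots$, which are initially zero.

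> **Algorithm 2:** Granting requests in one slot.
>
> 1. Set $k=0$.
> 2. For each requesting container $\varphi$, in the order $\prec$:
>    - If $n_\varphi(k)<Ks_\varphi$, refuse the request and increase $n_\varphi(k)$ by one.
>    - Otherwise, grant the request and increase $k$ by one.

The $k$-th grant in a slot is said to have *rank* $k$. The algorithm has the following property.

**Property 2.** *If $\varphi$ receives a grant of rank $k$, then it has been refused in $Ks_\varphi$ slots in which exactly $k-1$ preceding containers were granted.*

### B. Bounding the Number of Grants

We will show that rank $K$ is never reached. We first limit the effect of pieces that are not nested.

**Definition 2.** A container $\psi$ is *foreign* to $\varphi$ if $\psi\prec\varphi$ and $P_\psi$ meets $P_\varphi$ without being contained in it.

**Lemma 8.** *The jobs that have a container foreign to $\varphi$ satisfy $\sum V_i\le64ms_\varphi$.*

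*Proof.* Let $\varphi$ belong to job $j$ of class $c$. Two pieces of $j$ are equal or disjoint, so $j$ has no container foreign to $\varphi$.

Let $i$ be a younger job of class $c$. Each boundary of $P_\varphi$ is either $r_j\le r_i$ or the deadline of a class-$c$ job older than $i$. It is therefore not strictly inside a piece of $i$. So $i$ has no foreign container either.

A job with a foreign container thus has class at most $c-2$, and slack below $M^{c-1}=s_\varphi$. Its window contains the first or the last slot of $P_\varphi$. Applying (2) to these two slots proves the lemma. ∎

Now suppose that a grant of rank $K$ occurs, and stop the execution right after the first one. The containers granted in this slot may have executed very little, so their grants alone do not contradict (1). We use their refusals to arrange the slots into nested sets, which we call *towers*. Let $\mathcal F_0$ be the family of all one-slot sets.

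**Lemma 9.** *For $k=1,\dots,K$, there is a family $\mathcal F_k$ of pairwise disjoint sets of slots, each having a container as its owner, with the following properties.*

1. *A tower in $\mathcal F_k$ owned by $\varphi$ consists of exactly $s_\varphi$ slots of $P_\varphi$. It is a union of towers in $\mathcal F_{k-1}$, whose owners precede $\varphi$ if $k\ge2$.*
2. *A container $\varphi$ with $b$ grants of rank $k$ owns at most $\lceil b/s_\varphi\rceil$ towers in $\mathcal F_k$.*
3. *There is an injective map $\pi_k$ from the grants of rank $k$ to slots. It sends each grant of $\varphi$ into a tower of $\mathcal F_k$ that is contained in $P_\varphi$ and has an owner $\psi\preceq\varphi$.*

*Proof.* Suppose that $\mathcal F_{k-1}$ has been built. We process the containers in the order $\prec$, and the rank-$k$ grants of each container one by one.

Consider a grant of $\varphi$, and write $P=P_\varphi$ and $s=s_\varphi$. If an existing tower of $\mathcal F_k$ inside $P$ has a slot that is not yet an image of $\pi_k$, we map the grant to that slot. Otherwise we build a new tower owned by $\varphi$ and map the grant into it. This gives item 3. It also gives item 2, because $\varphi$ fills each of its towers before building another. It remains to show that the new tower can be built as item 1 requires.

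Let $F=128ms$. A job $i$ receives at most $W_i$ grants. By item 2, its processed containers own towers of $\mathcal F_k$ of total size at most $W_i+K^2s_i\le2V_i$. Lemma 8 therefore gives two bounds:

- The containers foreign to $\varphi$ receive at most $F$ grants.
- Their towers in $\mathcal F_k$ have total size at most $F$.

Let $E$ be the set of slots of $P$ whose rank-$k$ grant goes to a container $\psi\preceq\varphi$. Let $E'$ be the set of $Ks$ slots given by Property 2. In a slot of $E'$, only $k-1$ containers $\psi\preceq\varphi$ are granted. Hence $E$ and $E'$ are disjoint.

Call a tower of $\mathcal F_{k-1}$ *suitable* if it lies inside $P$ and, for $k\ge2$, its owner precedes $\varphi$. We claim that the suitable towers have total size at least
$$|E|+Ks-F. \tag{6}$$
For $k=1$, this holds because $E\cup E'\subseteq P$. For $k\ge2$, every slot of $E\cup E'$ has a grant of rank $k-1$ to a container preceding $\varphi$. All but at most $F$ of these grants go to containers whose pieces lie inside $P$. The map $\pi_{k-1}$ sends them to distinct slots of suitable towers, which proves (6).

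Next we bound the total size of the existing towers of $\mathcal F_k$ that meet $P$. Those not contained in $P$ have foreign owners, and contribute at most $F$.

In those contained in $P$, every slot is the image of a processed grant, since otherwise we would not be building a tower. That grant belongs to a container $\psi\preceq\varphi$ whose piece meets $P$. Either $\psi$ is foreign, or the grant occurs in a slot of $E$. These towers therefore contribute at most $|E|+F$.

Subtracting both contributions from (6), the suitable towers not yet used in $\mathcal F_k$ have total size at least
$$Ks-3F=(K-384m)s\ge s .$$
Their sizes are powers of two that divide $s$. If we take them in non-increasing order of size, the total reaches exactly $s$. The union of the towers taken is the new tower. ∎

**Lemma 10.** *Algorithm 2 grants fewer than $K$ requests in every slot.*

*Proof.* Otherwise Lemma 9 applies, and by item 3 there is a tower $S\in\mathcal F_K$. By item 1, every slot of $S$ lies in one tower of each of $\mathcal F_1,\dots,\mathcal F_K$. These towers are contained in $S$, and their $K$ owners are distinct.

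Let $y_j$ be the total size of the towers inside $S$, over all $K$ families, that are owned by containers of job $j$. Let $x_j=|S\cap I_j|$. Then
$$\sum_jy_j=K|S|. \tag{7}$$
A slot lies in the pieces of at most $g_j$ containers of $j$. Using (3), item 2 and (5), we obtain
$$y_j\le g_jx_j\le3V_jx_j/\sigma_j,\qquad y_j\le W_j+K^3s_j\le2V_j. \tag{8}$$

If $y_j>0$, then $x_j\ge s_j>\sigma_j/M^2$. For such a job, let $a_j$ be the least integer $a\ge0$ with $2^ax_j\ge\sigma_j$. Then $a_j\le2\mu$, and (8) gives $y_j\le6\cdot2^{-a_j}V_j$.

Every job with $a_j=a$ has at least $\sigma_j$ slots of $S^{(2^a)}$ in its window. Applying (1) to this set gives
$$\sum_{j:\ a_j=a}y_j\le6\cdot2^{-a}\cdot16m\cdot2^{a+1}|S|=192m|S| .$$
We sum over $a$ and use (7). This yields
$$K\le192m(2\mu+1)\le576m\mu ,$$
which contradicts $K=600m\mu$. ∎

### C. The Complete Scheduler

*Proof of Theorem 1.* First suppose that $m$ is given. By (4) and Lemma 10, the side containers fit on $3K$ processors.

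A job of class 0 is never refused. Any other job has fewer than $K^2$ side containers. Each uses at most $K$ counters, and each counter allows $Ks_j$ refusals. The number of refusals is thus at most
$$K^4s_j\le K^4\sigma_j/M\le\sigma_j/4 .$$
By Lemmas 5, 6 and 7, all deadlines are met on $57m+3K+O(m\log m)=O(m\log m)$ processors.

If $m$ is not given, we use standard doubling. At each release, compute $m^*$ for the jobs released so far by solving the corresponding finite game. Send the new jobs to a copy of the scheduler whose parameter is the least power of two that is at least this value. The jobs sent to each copy satisfy its assumption, and the processor counts of the copies sum to $O(m\log m)$. ∎

The computation of $m^*$ in the last step may be expensive. It is not needed when $m$ is given.

## VI. A Matching Lower Bound

We construct $n$ levels of nested jobs, whose wide layers have $n+1$ vertices. We show that an online scheduler must, in some slot, execute wide layers from a constant fraction of the levels. With advance knowledge, a factor $\Theta(\log n)$ fewer processors suffice.

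### A. The Job Sets

For an integer $R\ge1$, let
$$H=2^{R+1},\quad n=R^2H^2,\quad Z=n/R=H\sqrt n,\quad B=2nH^{n+2},\quad N=B^H .$$
For levels $k=1,\dots,n$, let $h_k=2^{2+((k-1)\bmod R)}$. The *phase* of level $k$ is $\lceil k/R\rceil$. There are $Z$ phases, and within each phase $h_k$ doubles from 4 to $H$. Let $A_k=\sum_{l\le k}(h_l-1)$, with $A_0=0$.

We define the time line recursively.

- A *0-block* is one slot.
- A *$k$-block* consists of $N$ consecutive *$k$-frames*.
- A $k$-frame consists of $h_k$ consecutive *stages*, numbered from 0. Each stage is as long as a $(k-1)$-block.
- Each $k$-frame has a *lifetime* $\ell\in\{0,\dots,h_k-1\}$. Its stages $0,\dots,\ell$ are $(k-1)$-blocks, and its later stages are empty.
- In each $k$-block, exactly $NB^{-i}$ frames have lifetime at least $i$, for $0\le i<h_k$. The lifetimes are arranged in uniformly random order, independently in every block.

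The whole time line is one $n$-block. Its 0-blocks are the *live* slots. The *address* $(i_1,\dots,i_n)$ of a live slot lists the stages that contain it at levels $1,\dots,n$.

In a $k$-block, exactly $N^kB^{-(i_1+\dots+i_k)}$ live slots have given entries $i_1,\dots,i_k$. Let $X_k(a)$ be the number of its live slots with $i_1+\dots+i_k=a$. This number does not depend on the random orders. For $0\le a\le A_k$, it lies between $N^kB^{-a}$ and $H^nN^kB^{-a}$, and for larger $a$ it is zero. Hence, for $0\le a\le A_k$,
$$\sum_{a'>a}X_k(a')\le\frac{2H^n}{B}X_k(a)=\frac{X_k(a)}{nH^2}. \tag{9}$$

Now let $f$ be a $k$-frame that lies in stages $i_{k+1},\dots,i_n$, and let $b=i_{k+1}+\dots+i_n$. We create a level-$k$ job $j=(f,a)$ for every integer $a$ with $0\le a\le A_{k-1}$ and
$$\left|a+b-\frac{A_n-(h_k-1)}2\right|\le Z. \tag{10}$$
Its window is $f$. Its bounds $L_j$ and $C_j$ are determined by
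$$\sigma_j=h_kX_{k-1}(a)/4,\qquad W_j=4n\sigma_j .$$
These are valid parameters, since $\sigma_j$ is a positive integer and $D_j\ge4\sigma_j$. They do not reveal the lifetime of $f$.

The marked slots of $j$ are the live slots of $f$ with $i_1+\dots+i_{k-1}=a$. Each nonempty stage contains $X_{k-1}(a)$ of them. There are thus at most $4\sigma_j$ marked slots, and exactly $4\sigma_j$ if $f$ has lifetime $h_k-1$.

### B. Scheduling with Advance Knowledge

**Lemma 11.** *Every job set of the construction has $m^*\le51n^2/R$.*

*Proof.* Fix an outcome of the random orders. The scheduler may be designed for this outcome, but it must work for all realizations.

Let $j=(f,a)$ have level $k$, and let $f$ have lifetime $\ell$. We call the marked slots of $j$ in stage $\ell$ its *anchors*. There are $X=X_{k-1}(a)$ of them, and $W_j=nh_kX$. The address of every anchor has sum
$$z_j=a+\ell+b .$$
Different jobs of one level have disjoint sets of anchors.

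Give $j$ the *color* $z_j+\lceil k/R\rceil$. By (10), we have $|z_j-A_n/2|\le Z+H/2$. There are therefore at most $3Z+H\le4Z$ colors. Jobs of the same frame have different colors.

We give every job its own processor during its window. This takes at most $n(2Z+1)\le3nZ$ processors. The jobs of each color share $Q=12n$ further processors, with priority to lower levels. The total is at most $51nZ=51n^2/R$.

It remains to check the condition of Lemma 1 for $j$. Let $i$ be a higher-priority job of the same color whose window meets $f$. Then $i$ has a level $k'<k$, and its window lies inside $f$. Moreover $z_i\ge z_j$, with equality only if $k'$ and $k$ are in the same phase.

We distribute $W_i$ over the anchors of $i$, charging $nh_{k'}$ to each. A slot is charged at most once per level. There are two kinds of charged slots.

- An anchor of $j$ is charged only by lower levels in the phase of $k$. Since the values $h_{k'}$ double, its total charge is less than $nh_k$. These slots receive less than $W_j$ in total.
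- Any other charged slot has address sum at least $z_j$, and has $i_k\le\ell$. As it is not an anchor of $j$, it has $i_1+\dots+i_{k-1}>a$. By (9), the at most $H$ stages of $f$ contain at most $X/(nH)$ such slots. Each is charged at most $n^2H$, so they receive at most $nX<W_j$ in total.

Hence $W_j+\sum_iW_i<3W_j=Q\sigma_j$, and Lemma 1 applies. ∎

The color of a job depends on the lifetime of its frame, which an online scheduler does not know when the job is released.

### C. Scheduling Online

**Lemma 12.** *An online scheduler that meets all deadlines for every job set of the construction uses more than $n^2/43$ processors.*

*Proof.* Give every job its layered realization with $w=n$. Draw the random orders. Then choose a live slot $t$ as follows. Draw $i_1,\dots,i_n$ independently and uniformly from their ranges. Starting at level $n$, choose in the current $k$-block a uniformly random frame of lifetime at least $i_k$, and enter its stage $i_k$.

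Let $G_k$ be the event that $t$ is a clean marked slot of a level-$k$ job. We will prove that
$$\Pr[G_k]\ge3/128. \tag{11}$$
The expected number of vertices executed in $t$ is then at least $3n(n+1)/128>n^2/43$, which gives the lemma.

Fix $k$. Let $a=\sum_{l<k}i_l$ and $b=\sum_{l>k}i_l$. The sum $a+b$ has mean $(A_n-(h_k-1))/2$ and variance at most $nH^2/4=Z^2/4$. By Chebyshev's inequality, (10) holds with probability at least $3/4$.

Condition on entries $i_l$, $l\ne k$, for which (10) holds. Condition also on the chosen $k$-block and on the random orders of all blocks not contained in it. The contents of the chosen block keep their original distribution. Let $f_1,\dots,f_N$ be its frames.

Let $Y_{p,i}$ be the fraction of the marked slots of job $(f_p,a)$ in stage $i$ that are clean. We set $Y_{p,i}=0$ if this stage is empty. Within a nonempty stage, all marked slots with the prescribed entries $i_1,\dots,i_{k-1}$ are equally likely. Moreover, all vectors $(i_1,\dots,i_{k-1})$ with sum $a$ are equally likely, and they have equally many slots. We average over these vectors, keeping $a$ fixed. Then $t$ is uniform among the marked slots of its stage, and the conditional probability of $G_k$ is
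$$\frac1N\sum_{p=1}^N\ \frac1{h_k}\sum_{i=0}^{h_k-1}B^i\,\mathbb E[Y_{p,i}]. \tag{12}$$

Fix $p\le N/2$. Let $u_i$ be the number of frames among $f_p,\dots,f_N$ with lifetime at least $i$. It is determined by $f_1,\dots,f_{p-1}$. It is also at least the corresponding count among the last $N/2$ frames.

That count is hypergeometric, with mean $NB^{-i}/2$ and variance at most its mean. By Chebyshev's inequality, it falls below half its mean with probability at most $8B^i/N\le8/B$. Since $8H/B\le1/2$, with probability at least $1/2$ we have
$$u_i\ge NB^{-i}/4\quad\text{for all }0\le i<h_k. \tag{13}$$

Condition further on contents of $f_1,\dots,f_{p-1}$ that satisfy (13). Let $\ell$ be the lifetime of $f_p$. Then $\Pr[\ell\ge i]\ge B^{-i}/4$ for every $i<h_k$. Define
$$y_i=\mathbb E[Y_{p,i}\mid\ell=h_k-1].$$
When $\ell=h_k-1$, the job has $4\sigma_j$ marked slots, spread equally over the stages. Lemma 3 gives $\sum_iy_i\ge h_k/2$.

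Up to the end of stage $i$, the releases and the marked slots have the same distribution for every value $\ell\ge i$. The scheduler is online, so its execution up to that time also has the same distribution. Therefore
$$\mathbb E[Y_{p,i}]=\Pr[\ell\ge i]\,y_i\ge B^{-i}y_i/4 .$$
Under this conditioning, the inner average in (12) is at least $1/8$.

Condition (13) holds with probability at least $1/2$, and half of the indices $p$ satisfy $p\le N/2$. Hence (12) is at least $1/32$. Multiplying by the probability $3/4$ of (10) proves (11). ∎

*Proof of Theorem 2.* Let $m_R=51n^2/R=51R^3\,2^{4R+4}$. For large $m$, choose the largest $R$ with $m_R\le m$. Since $m_{R+1}\le128m_R$, we have $m_R>m/128$ and $R=\Theta(\log m)$.

By Lemma 11, all job sets of the construction have $m^*\le m$. By Lemma 12, the scheduler uses more than
$$\frac{n^2}{43}=\frac{R\,m_R}{43\cdot51}=\Omega(m\log m)$$
processors. ∎

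## VII. Related Work

Most worst-case guarantees for DAG tasks compare processors of different speeds. Global EDF has speedup factor $2-1/m$ [6], and constant bounds are known for decomposition-based scheduling [14]. Federated scheduling has capacity augmentation bound 2 for implicit deadlines [2], but no constant speedup factor for constrained deadlines [4]. Semi-federated scheduling [1] reduces its rounding loss. Reservation-based federated scheduling [5] restores a constant speedup factor. These guarantees hold even against schedulers that know the graphs. At unit speed, however, they apply only when every span is at most a fixed fraction of its deadline.

For sequential jobs, online processor minimization was posed in [7], where EDF and least-laxity-first were shown to admit no bound in terms of $m$. Chen, Megow and Schewior [8] obtained competitive ratio $O(\log m)$. This was improved to $O(\log m/\log\log m)$ in [9] and to $O(\log\log m)$ in [10]. Theorem 2 shows that these improvements cannot extend to jobs specified by work and span.

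The closest work to our algorithm is [8]. The idea of keeping one waiting budget for each number of running higher-priority jobs comes from there, and Lemma 7 uses its main theorem. The slack classes, the cutting of windows and the tower analysis are introduced here to handle excess work.

For DAG jobs with unknown structure, maximum flow time without extra speed is studied in [12], [13]. Their lower bounds also reveal layers adaptively. They compare against an optimum that knows the graphs, whereas Theorem 2 measures only the cost of not knowing future jobs.

## VIII. Conclusions

For jobs specified by work and span, the optimal deterministic competitive ratio in the number of unit-speed processors is $\Theta(\log m)$, against a scheduler that knows all job parameters but not the graphs. A container-based scheduler attains this ratio, while federated and semi-federated scheduling have no bounded ratio. We have not optimized the constants or limited the number of preemptions. We also do not give an efficient test for $m^*\le m$. These are the next steps toward a practical scheduler.

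## Appendix-A: Proof of Lemma 5

The proof follows the busy-interval argument of [6]. A loose job has $L_j-1=D_j-\sigma_j<3D_j/4$.

Suppose that a deadline is missed, and let $d$ be the earliest such deadline. Jobs with later deadlines do not affect the others, so we delete them. Call a slot *full* if all $57m$ processors are busy. A slot that is not full is complete for every released unfinished job. By Property 1, more than a quarter of the slots in the window of the late job are full.

Let $t<d$ be the least integer such that at least one eighth of the slots in $[t,d)$ are full. Consider a job $i$ with $r_i<t$ that executes in $[t,d)$. By the choice of $t$, fewer than one eighth of the slots in $[r_i,t)$ are full. As $i$ is unfinished at time $t$,
$$\tfrac78(t-r_i)<L_i-1<\tfrac34(d-r_i).$$
This gives $t-r_i<6(d-t)$.

All jobs that execute in $[t,d)$ thus have their windows in one interval of length $7(d-t)$. Each job $i$ may be realized by $C_i$ independent vertices, so $m^*\le m$ implies that their work bounds sum to at most $7m(d-t)$. But EDF executes at least $57m(d-t)/8>7m(d-t)$ of their vertices, a contradiction. ∎

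## Appendix-B: Proof of Lemma 7

We use two results on preemptive sequential jobs.

- Jobs with integer windows $I_j$ and integer laxities $\lambda_j$ are feasible on $m'$ processors if and only if $\sum_j\max(0,|S\cap I_j|-\lambda_j)\le m'|S|$ for every finite set $S$ of slots. This is the cut condition of Horn's flow network [11]; see also [8].
- There is a deterministic online algorithm that, in continuous time, schedules every instance feasible on $m'$ processors on $O(m'\log m')$ processors [8].

For each tight job, create a sequential job with window $I_j$ and laxity $\lambda_j=\lfloor\sigma_j/8\rfloor$. We first show that these jobs are feasible on $64m$ processors.

Fix $S$, and consider a job with $x_j=|S\cap I_j|>\lambda_j$. Then $x_j>\sigma_j/8$. By Lemma 2 and tightness,
$$x'_j=|S^{(16)}\cap I_j|\ge\max(x_j,\,2\sigma_j).$$
If $j$ is realized as a chain of $L_j$ vertices, it must execute at least $x'_j-(\sigma_j-1)\ge x_j/2$ vertices in $S^{(16)}$. Since $m^*\le m$ and $|S^{(16)}|\le32|S|$, these jobs satisfy $\sum x_j\le64m|S|$. This proves the cut condition.

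Now simulate the algorithm of [8] on the sequential jobs, using $m_1=O(m\log m)$ processors. Releases are integers, so its schedule within a slot can be computed at the start of that slot. Make the main container of $j$ available exactly when the simulation executes $j$ for at least half of the slot.

At most $2m_1$ main containers are available in any slot. Each slot of $I_j$ in which the main container is unavailable consumes more than half a unit of the simulated job's laxity. There are therefore at most $2\lambda_j\le\sigma_j/4$ such slots. ∎
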